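# Stable Attention on Graphs Is Structure-Aware

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph Transformer can base its attention on where two nodes lie in the graph, or on what the graph looks like around each of them. Chen, O'Bray and Borgwardt (2022) proposed the second option, in which a kernel compares the $k$-hop subgraphs of the two nodes. We prove that, at long range, this is the only stable option.

Consider any permutation-equivariant attention matrix that changes by at most $L$ in total when one edge is edited. On every graph with $n$ nodes and $m$ edges, it is within total error $O(Lm\log n/k)$ of a matrix that is locally determined for nodes at most $k$ hops apart and is a kernel on $k$-hop subgraphs for all other pairs. On planar graphs, and on every class excluding a minor, the error is $O(Lm/k)$. Both rates are optimal, and neither requires bounded degrees. If the radius is increased by a factor polylogarithmic in the accuracy, the kernel depends on the input only through its multiset of subgraphs. The results hold for node and pair encodings of any dimension, however they are computed. They fail if subgraphs are replaced by subtrees.

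## 1 Introduction

Self-attention lets every node of a graph read from every other node, so a graph Transformer needs a rule for deciding which distant nodes matter. Many rules use position, measured by Laplacian eigenvectors (Kreuzer et al., 2021), diffusion kernels (Mialon et al., 2021) or shortest paths (Ying et al., 2021). The Structure-Aware Transformer (SAT) of Chen et al. (2022) compares the subgraphs around the two nodes. Its authors argue that this gives a better inductive bias, and they support the argument with a continuity bound and an injectivity result for their own layer.

Those results leave open what is lost by using structure. A kernel on subgraphs cannot tell apart two distant nodes with the same surroundings, whereas a rule with access to the whole graph often can.

A small example shows the price of that ability. On an even cycle, let every node attend to its antipode. Four edge edits reverse half of the cycle. The new graph is isomorphic to the old one, yet almost every node now attends to a different node. We show that every rule using position at long range is unstable in a similar way.

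**Contribution.** We derive the form of SAT's attention from two assumptions, equivariance and stability under edge edits.

- Every stable attention rule is close to a local rule at short range and to a subgraph kernel at long range (Theorem 1). This holds on all graphs and for all architectures.
- The only global information the rule needs is the multiset of $k$-hop subgraphs (Theorem 2). In particular, every stable node encoding is close to a function of the node's own subgraph and this multiset.
- The rates in Theorem 1 are optimal, the radius in Theorem 2 is optimal up to polylogarithmic factors in the accuracy, and subtrees do not suffice at any depth (Theorem 3).

Sections 2 and 3 cover earlier work and definitions. Section 4 gives the main results and Section 5 the lower bounds. All proofs not given there are in the Appendix.

## 2 Related Work

**Expressivity of graph Transformers.** Graph Transformers have been compared with Weisfeiler–Leman tests (Zhu et al., 2023), with one another (Black et al., 2024) and with virtual-node networks (Rosenbluth et al., 2024). Chen et al. (2025) prove universality of $k$-hop subgraph networks under a bound on the length of all cycles. Nerem et al. (2026) show that Lipschitz message passing with random features is not universal across graph sizes. These works study given architectures. We start from a property of the output and derive an architecture, which combines local and global attention in the manner of Rampášek et al. (2022).

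**Stable encodings.** Wang et al. (2022) and Huang et al. (2024) design stable positional encodings. Srinivasan and Ribeiro (2020) relate positional embeddings to structural representations, which in their sense may depend on the entire graph. Our results show that stability makes this dependence local.

**Local statistics.** The closest earlier result is due to Newman and Sohler (2013), with quantitative refinements by Basu et al. (2021). It says that bounded-degree hyperfinite graphs, such as bounded-degree planar graphs, are determined up to few edits by their neighborhood statistics. This gives a graph-level version of Theorem 2 for those graphs. We treat node and pair outputs, and we need neither bounded degree nor hyperfiniteness. For dense graphs, Dahan et al. (2026) bound edit distance through higher-order Weisfeiler–Leman tests.

**Locality in logic.** Theorems 1 and 2 are metric counterparts of the locality theorems of Gaifman (1982) and Hanf (1965), with stability in place of first-order definability. Anderson et al. (2012) similarly derive Gaifman locality for invariant constant-depth circuits.

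## 3 Background

Graphs $G=(V,E,\mathbf X)$ are finite, simple and undirected, with $n$ nodes, $m$ edges and arbitrary node attributes. Graph classes are closed under isomorphism. The letters $C$ and $c$ denote positive absolute constants.

Let $B_k(v)$ be the set of nodes within distance $k$ of $v$. The *$k$-hop subgraph* $S_k(v)$ is the isomorphism class of the attributed subgraph induced on $B_k(v)$, rooted at $v$. We write $\mathbf H_k(G)$ for the multiset of all $S_k(v)$, $v\in V$.

### 3.1 Attention on Graphs

In its general form, the attention of Chen et al. (2022) gives the pair $(u,v)$ the weight

$$
\frac{\kappa(S_k(u),S_k(v))}{\sum_{x\in V}\kappa(S_k(u),S_k(x))},\tag{1}
$$

where the kernel $\kappa$ need not be symmetric. This formula ignores whether $u$ and $v$ are adjacent, so it does not cover ordinary message passing. To cover both, we define the *view* $S_k(u,v)$ of a pair:

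- If $\operatorname{dist}(u,v)>k$, the view is the ordered pair $(S_k(u),S_k(v))$.
- Otherwise, it is the isomorphism class of the attributed subgraph induced on $B_k(u)\cup B_k(v)$, with ordered roots $u,v$.

### 3.2 Stable Encodings

A *pair encoding* on a class $\mathcal G$ assigns to each $G\in\mathcal G$ a $V\times V$ matrix $A(G)$ with entries in a fixed normed space. It must be equivariant: $A(G')_{\sigma u,\sigma v}=A(G)_{uv}$ for every isomorphism $\sigma:G\to G'$.

Fix $p\ge1$. The encoding is *$L$-stable* if

$$
\sum_{u,v}\|A(G)_{uv}-A(G')_{uv}\|^p\le L\,|E\,\triangle\,E'|\tag{2}
$$

whenever $G,G'\in\mathcal G$ have the same nodes and attributes. An *attention rule* is a pair encoding whose matrices are row-stochastic, and for attention rules we take $p=1$.

**Examples.** On bounded-degree graphs, (1) is stable with $L$ independent of $n$ if $k$ is fixed and $\log\kappa$ is bounded. Indeed, one edit changes $O(1)$ subgraphs, and every unaffected node's row changes by $O(1/n)$. Lipschitz spectral filters of the adjacency matrix are stable with $p=2$.

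Node encodings are the case of diagonal matrices. They include graph parameters spread evenly over the nodes, such as the size of a maximum cut. We make no assumption about how $A$ is computed.

### 3.3 Local Partitions

A *local partition of radius $r$* assigns to every graph a random partition of its nodes with two properties. The part containing $v$ lies in $B_r(v)$, and the law of this part is preserved by every isomorphism of rooted $r$-hop subgraphs. Let $\operatorname{cut}(G)$ be the expected number of edges between different parts.

For $\beta\ge1$, a class is *$\beta$-decomposable* if, for every $r\ge1$, some local partition of radius $r$ satisfies $\operatorname{cut}(G)\le\beta m/r$ throughout the class.

**Proposition 1.** *(a) The class of all graphs on $n\ge2$ nodes is $10\log n$-decomposable. (b) The class of $K_h$-minor-free graphs is $\beta_h$-decomposable, where $\beta_h$ depends only on $h$.*

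Both parts follow from known decomposition methods. Appendix A verifies the locality that we need.

## 4 Stable Attention Is Structure-Aware

### 4.1 The Form of Long-Range Attention

Our main result says that a stable encoding uses almost nothing about a pair of nodes beyond its view.

**Theorem 1.** *Let $A$ be an $L$-stable pair encoding on a $\beta$-decomposable class $\mathcal G$, and let $k\ge2$. For every $G\in\mathcal G$ there is a function $\Psi_G$ on views such that*

$$
\sum_{u,v}\big\|A(G)_{uv}-\Psi_G(S_k(u,v))\big\|^p\le \frac{C L\beta m}{k}.
$$

For nodes more than $k$ hops apart, $\Psi_G$ is a kernel on $k$-hop subgraphs, as in (1).

The theorem also bounds the cost of using position. Suppose that $m=O(n)$ and that an attention matrix has average row error at least $\varepsilon$ against every function of the views. Then $L=\Omega(\varepsilon k/\beta)$. On planar graphs, therefore, sensitivity must grow linearly with the range at which position is used.

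A natural attempt at a proof is to cut $G$ into small pieces and use the exact symmetries of the result. In general this fails. Two nodes with the same subgraph can land in different kinds of pieces, and no piece need occur twice.

Instead, we construct a random permutation of $V$ that changes $O(\beta m/k)$ edges in expectation. For each pair of nodes, with constant probability, it sends the pair to a random location whose law depends only on its view (Lemma 2). A stable encoding is nearly invariant under this permutation, which gives the theorem.

### 4.2 Dependence on the Rest of the Graph

Theorem 1 lets $\Psi_G$ depend on the whole graph. Some global dependence is unavoidable, since the denominator of (1) already depends on $\mathbf H_k(G)$. The next result shows that this multiset is enough.

**Theorem 2.** *Let $A$ and $\mathcal G$ be as in Theorem 1, let $0<\varepsilon\le1$, and let*

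$$
k\ge C\beta\,\varepsilon^{-1}\log^5(2/\varepsilon).
$$

*There is a single function $\Psi$, whose values are convex combinations of values of $A$, such that every $G\in\mathcal G$ satisfies*

$$
\sum_{u,v}\big\|A(G)_{uv}-\Psi\big(S_k(u,v),\mathbf H_k(G)\big)\big\|^p\le\varepsilon Lm .
$$

On a minor-free class the radius is independent of the number of nodes, the degrees and the attributes. On arbitrary graphs it grows logarithmically with $n$.

The view $S_k(v,v)$ carries the same information as $S_k(v)$. Hence every stable node encoding is close to a function of $S_k(v)$ and $\mathbf H_k(G)$. These are the data seen by the query and by the keys of a SAT layer.

### 4.3 Consequences for Graph Transformers

**Corollary 1.** *If $A$ in Theorem 2 is an attention rule, then $\Psi\ge0$, and the kernel smoother*

$$
\hat A(G)_{uv}=\frac{\Psi(S_k(u,v),\mathbf H_k(G))}{\sum_x\Psi(S_k(u,x),\mathbf H_k(G))}
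$$

*satisfies $\sum_{u,v}|A(G)_{uv}-\hat A(G)_{uv}|\le2\varepsilon Lm$. A row with zero denominator is taken to be uniform.*

*Proof.* Normalizing a nonnegative row with sum $s$ changes it by $|1-s|$ in $\ell_1$. This is at most its distance from the corresponding row of $A(G)$. ∎

Chen et al. (2022) name the quadratic cost of attention as their main limitation. Consider bounded-degree minor-free graphs with finitely many attribute values, a standard model of molecules. The number of views is then independent of $n$, so $\hat A(G)$ is the sum of a matrix of bounded rank and a matrix with boundedly many nonzero entries per row. Given the table $\Psi(\cdot,\mathbf H_k(G))$, it can be applied to a vector in $O(n)$ time.

## 5 Optimality

We now examine the two choices in SAT that enter our results, the radius and the type of structure extracted. The *error* of a matrix is its entrywise $\ell_1$ distance from $A(G)$.

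**Theorem 3.** *In each of the following cases there are a $1$-stable attention rule $A$, defined on all unattributed $n$-node graphs, and a graph $G$ with the stated property.*

*(a) For infinitely many $N$ and every integer $\ell\ge1$, $G$ has maximum degree $6$ and $n=\Theta(N\ell)$ nodes. For some $k=\Theta(\ell\log N)$, every function of the views has error at least $c\,m\log(n/k)/k$.*

*(b) For every $k\ge1$ and infinitely many $n$, $G$ is a union of cycles, and every function of the views has error at least $c\,m/k$.*

*(c) For infinitely many $n$, $G$ is a union of cycles with the following property for every $k$. Any matrix whose entries between different components depend only on the depth-$k$ unfolding trees of the two nodes has error at least $c\,m$.*

**Effect of $k$.** Part (a) matches Theorem 1 up to a constant when $k\le n^{0.99}$. Part (b) matches it on planar graphs. The same examples apply to Theorem 2.

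**Effect of the extractor.** The $k$-subtree extractor of Chen et al. (2022) sees only unfolding trees. By (c), increasing $k$ does not make it sufficient for long-range attention without further encodings.

## 6 Discussion

Structure-aware attention was introduced as one design among many. Up to a local term and a controlled error, every stable equivariant attention rule has this form, with a kernel conditioned on the multiset of subgraphs.

**Limitations.** The theorems identify the information a model needs. They do not bound the cost of learning or evaluating $\Psi$, and they do not assert that the approximating rule is itself stable. They use exact isomorphism classes, which a given GNN extractor may fail to separate. The errors are sums over all pairs, so individual rows can be approximated poorly. Theorem 1 is uninformative on a graph whose nodes all have different $k$-hop subgraphs.

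**Future work.** We do not know whether the factor $\log^5(2/\varepsilon)$ in Theorem 2 can be removed. We also do not know whether the rate of Theorem 1 holds for encodings of triples and longer tuples.

# Appendix

Appendix A constructs the local partitions. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorem 3.

## A Background on Local Partitions

*Proof of Proposition 1(a).* For $r\le2$, use singletons. Otherwise put $\Delta=\lfloor r/3\rfloor\ge r/5$ and use the partition of Călinescu et al. (2005). Choose $\rho$ uniformly from $\{1,\dots,\Delta\}$ and order the nodes uniformly at random. Assign each node to the first node within distance $\rho$ of it.

The part containing $x$ lies in $B_{2\Delta}(x)$, and its law is determined by the $3\Delta$-hop subgraph of $x$. An edge $xy$ is uncut if the first node of $B_\rho(x)\cup B_\rho(y)$ lies in both balls. Given $\rho$, it is therefore cut with probability at most

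$$
1-\frac{|B_{\rho-1}(x)|}{|B_{\rho+1}(x)|}\le\log\frac{|B_{\rho+1}(x)|}{|B_{\rho-1}(x)|}.
$$

The average over $\rho$ telescopes to at most $2\log n/\Delta\le10\log n/r$. ∎

*Proof of Proposition 1(b).* There are constants $a,b\ge1$, depending only on $h$, such that every $K_h$-minor-free graph has the following two properties.

- It has an orientation with out-degrees at most $a$. This follows from the bound on average degree of Mader (1967).
- For each $D\ge1$, it has a partition cutting at most a $b/D$ fraction of its edges, in which any two nodes of a part are within distance $D$ in the graph (Klein et al., 1993). Passing to components makes the parts connected.

We alternate the star merging of Czygrinow et al. (2008) with splitting, as in Chang (2023). Put $\gamma=1/(8a)$ and $D_i=(1-\gamma)^{-i}$, and let $P_0$ consist of singletons. Given $P_i$, whose parts are connected and have diameter at most $D_i$ in $G$, form $P_{i+1}$ in two steps.

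1. Each part flips a fair coin. Each part that has a neighbor chooses a favorite, uniformly among the adjacent parts to which it has the most edges. A part showing tails merges into its favorite if the favorite shows heads.
2. Each resulting set $Q$ is split into connected parts of diameter at most $D_{i+1}$ in $G[Q]$. The split is chosen uniformly among those cutting the fewest edges.

Contracting the parts of $P_i$ gives a minor of $G$. By the orientation property, the numbers of edges from the parts to their favorites sum to at least a $1/a$ fraction of the cut. Each part with a favorite merges with probability $1/4$, and different merges remove different edges. So the expected cut sizes $c_i$ satisfy

$$
c_{i+1}\le(1-2\gamma)c_i+bm/D_{i+1}.
$$

Since $1-2\gamma\le(1-\gamma)^2$, induction gives $c_i\le bm/(\gamma D_i)$.

The part of $x$ in $P_{i+1}$ depends only on fresh symmetric choices and on the parts of $P_i$ at most three steps from that of $x$ in the contracted graph. Those parts lie within distance $4D_i+3$ of $x$. Summing over rounds shows that $P_j$ is local with any radius at least $8D_j/\gamma$.

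Take the largest $j$ with $8D_j/\gamma\le r$, or singletons if there is none. In both cases $\operatorname{cut}(G)\le16bm/(\gamma^2r)$. ∎

## B Theoretical Analysis

Write $d(G,G')$ for the minimum of $|\sigma E\,\triangle\,E'|$ over attribute-preserving bijections $\sigma:V\to V'$.

### B.1 Templates and Moves

Fix a local partition of radius $r$. Let $w(W)$ be the probability that $W$ is a part, and let $\chi(xy)$ be the probability that the edge $xy$ is cut. Then

$$
\sum_{W\ni x}w(W)=1,\qquad \sum_{W\ni x,\ W\not\ni y}w(W)=\chi(xy).\tag{3}
$$

The quantity $\chi(x)=\sum_{y\sim x}\chi(xy)$ is determined by $S_r(x)$, and $\sum_x\chi(x)=2\operatorname{cut}(G)$.

For a *level* $j\ge0$, color each node $x$ by $S_{jr}(x)$. At level $0$ the color is the attribute. Fix one representative of each isomorphism class of graphs with such colors. We call the representatives *templates* and their nodes *slots*, and we take different templates to be disjoint.

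A *copy* of a template $T$ in $G$ is a color-preserving isomorphism $\alpha$ from $T$ onto an induced subgraph $G[W]$ with $w(W)>0$. Its weight is $w(\alpha)=w(W)/|\operatorname{Aut}T|$, so the copies with image $W$ have total weight $w(W)$. For a slot $z$ of $T$, define

$$
\pi_x(z)=\sum_{\alpha:\,\alpha(z)=x}w(\alpha),\qquad
\pi_x(T)=\sum_{z\in T}\pi_x(z),\qquad
q(T)=\sum_{\alpha\text{ copy of }T}w(\alpha).
$$

Then $\pi_x$ is a probability distribution on the level-$j$ slots, and by locality it is determined by $S_{(j+1)r}(x)$. Moreover $q(T)=\sum_x\pi_x(z)$ for every slot $z$ of $T$. We also write $q(z)$ for this number.

Suppose that $\mathbf H_{(j+1)r}(G)=\mathbf H_{(j+1)r}(G')$. The two graphs then have the same values of $q$, the same number of edges and the same expected cut.

A level-$j$ *move* is a pair $(\alpha,\alpha')$ of copies of one template $T$, with $\alpha$ in $G$ and $\alpha'$ in $G'$. Its *source* and *target* are the images of $\alpha$ and $\alpha'$. It sends $\alpha(z)$ to $\alpha'(z)$, and so it preserves $S_{jr}$. Its *rate* is

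$$
w(\alpha)w(\alpha')/q(T).
$$

At each level, the moves with a given source $W$ have total rate $w(W)$, and the same holds for targets. Thus (3) also describes the total rate of moves whose source, or target, contains given nodes.

### B.2 Extending a Partial Isomorphism

Let $g:D\to D'$ be an attribute-preserving bijection between subsets of $V$ and $V'$. An edge of $G$ is *defective* if it meets $D$ and $g$ does not map it to an edge of $G'$. Defective edges of $G'$ are defined in the same way using $g^{-1}$. Let $\operatorname{def}(g)$ be the total number of defective edges.

**Lemma 1.** *Suppose that $G$ and $G'$ have the same multiset of attributes and the same number of edges. Then $g$ extends to an attribute-preserving bijection $\sigma:V\to V'$ with*

$$
|\sigma E\,\triangle\,E'|\le d(G,G')+2\operatorname{def}(g).
$$

*Proof.* We follow orbits, as in the involution principle of Garsia and Milne (1981). Let $\phi$ attain $d(G,G')$. Starting from $x\notin D$, apply $g^{-1}\phi$ until reaching a node $y$ with $\phi(y)\notin D'$, and set $\sigma(x)=\phi(y)$. The partial map $g^{-1}\phi$ is injective, and $x$ lies outside its range. These orbits are therefore finite and disjoint, so $\sigma$ is an attribute-preserving bijection.

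Now start from an edge $e$ disjoint from $D$. Pass from the current edge $f$ to $g^{-1}\phi(f)$ as long as $\phi(f)$ is an edge of $G'$ that $g^{-1}$ maps to an edge of $G$. By the same injectivity, this stops, and different starting edges end at different edges $f$. At the end, one of three things holds:

- $\phi(f)$ is not an edge;
- $\phi(f)$ is a defective edge;
- $\phi(f)$ is an edge disjoint from $D'$, in which case $\sigma(e)=\phi(f)$.

The first case occurs at most $d(G,G')/2$ times. An edge meeting $D$ is mapped to an edge unless it is defective. So $\sigma$ maps at most $d(G,G')/2+\operatorname{def}(g)$ edges to non-edges. Since $|E|=|E'|$, the symmetric difference has twice this size at most. ∎

### B.3 Proof of Theorem 1

The following lemma is the main step. The case $G'=G$ gives the random permutation described in Section 4.1.

**Lemma 2.** *Fix a local partition of radius $r$, let $k\ge2r$, and suppose that $\mathbf H_k(G)=\mathbf H_k(G')$. There is a random attribute-preserving bijection $\sigma:V\to V'$ with the following properties.*

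*(i) $\mathbb E|\sigma E\,\triangle\,E'|\le d(G,G')+80\operatorname{cut}(G)$.*

*(ii) For every pair $(u,v)$, the law of $(\sigma u,\sigma v)$ is at least $\frac{e^{-6}}6\mu_{uv}$. Here $\mu_{uv}$ is a probability measure on $V'\times V'$ that depends only on $S_k(u,v)$ and $G'$.*

*Proof.* Let each move of level $0$ or $1$ occur a Poisson number of times, independently, with mean equal to its rate. Define a partial map $g$ by giving priority to level $0$.

- A level-$0$ occurrence sets $g(\alpha(z))=\alpha'(z)$ if no other level-$0$ occurrence has $\alpha(z)$ in its source or $\alpha'(z)$ in its target.
- A level-$1$ occurrence does so if no other occurrence of either level has $\alpha(z)$ in its source or $\alpha'(z)$ in its target.

The map $g$ is well defined and injective. Let $\sigma$ be its extension from Lemma 1.

*Property (i).* Suppose that an occurrence $(\alpha,\alpha')$ maps $x$ to $x'$ and that the edge $xy$ is defective. There are two possibilities.

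In the first, $y$ lies outside the source. By (3), the expected number of such cases at one level is at most $2\operatorname{cut}(G)$.

In the second, $y$ lies in the source but is blocked. Put $y'=\alpha'\alpha^{-1}(y)$. Some other occurrence then has $y$ but not $x$ in its source, or $y'$ but not $x'$ in its target. Given one occurrence, the others form a Poisson family with the original means, so this has probability at most $2\chi(xy)+2\chi(x'y')$. The moves of one level whose source, or target, contains a given edge have total rate at most $1$. Summing over moves and ordered edges gives at most $8\operatorname{cut}(G)$.

There are two levels and two graphs, so $\mathbb E\operatorname{def}(g)\le40\operatorname{cut}(G)$. Lemma 1 gives (i).

*Property (ii).* Put $s=\sum_{W\ni u,v}w(W)$. This number is determined by the view, and it is zero if $\operatorname{dist}(u,v)>k$. We construct a measure $M$ of mass at least $1/6$, determined by the view and $G'$, such that the law of $(\sigma u,\sigma v)$ is at least $e^{-6}M$. Normalizing $M$ then gives $\mu_{uv}$.

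*Case 1: $s\ge1/2$.* Each level-$0$ move whose source contains $u$ and $v$ sends them to some pair $(y,y')$. Let $M$ place the rate of the move on that pair. Its mass is $s$. It depends on $G$ only through the numbers

$$
\sum_{\alpha:\ \alpha(z)=u,\ \alpha(z')=v}w(\alpha),
$$

which are determined by the view.

Fix such a move. The level-$0$ moves with $u$ or $v$ in the source, or $y$ or $y'$ in the target, have total rate at most $4$. So, with probability at least $e^{-4}$ times its rate, the fixed move occurs once and nothing else in this set occurs. On that event $g(u)=y$ and $g(v)=y'$. These events are disjoint for different moves.

*Case 2: $s<1/2$.* Consider all pairs of moves of the following kind:

- a level-$1$ move sending $v$ to some node $y'$;
- a level-$0$ move sending $u$ to some node $y$, whose source avoids $v$ and whose target avoids $y'$.

Let $M$ place the product of their rates on $(y,y')$. For a level-$0$ slot $z$, let $a(z)$ be the total weight of copies that send $z$ to $u$ and avoid $v$. The measure $M$ depends on $G$ only through $a$ and the level-$1$ distribution $\pi_v$. Since $k\ge2r$, the view determines both.

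To bound its mass, fix the level-$1$ move. It preserves $S_r$, so $\pi_{y'}(T)=\pi_v(T)$ for every level-$0$ template $T$. With $a(T)=\sum_{z\in T}a(z)$, the admissible level-$0$ moves therefore have total rate

$$
\sum_T a(T)\Big(1-\frac{\pi_v(T)}{q(T)}\Big).
$$

The copies counted by $a(T)$ avoid $v$, and those counted by $\pi_v(T)$ contain it. Hence $q(T)\ge a(T)+\pi_v(T)$. By the Cauchy–Schwarz inequality, the rate is at least

$$
\sum_{T:\,a(T)>0}\frac{a(T)^2}{a(T)+\pi_v(T)}\ge\frac{(1-s)^2}{2-s}\ge\frac16 .
$$

The level-$1$ moves with $v$ in the source have total rate $1$, so $M$ has mass at least $1/6$.

Finally, fix an admissible pair of moves. The first cannot block $u\mapsto y$, because it has level $1$. The second cannot block $v\mapsto y'$, because it avoids $v$ and $y'$. The level-$0$ moves with $u$ in the source or $y$ in the target have total rate at most $2$. The moves of either level with $v$ in the source or $y'$ in the target have total rate at most $4$.

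So, with probability at least $e^{-6}$ times the product of their rates, the two fixed moves occur once each and nothing else in these sets occurs. On that event $g(u)=y$ and $g(v)=y'$. These events are again disjoint. ∎

We now apply the lemma to $G,G'\in\mathcal G$ with $\mathbf H_k(G)=\mathbf H_k(G')$. Take $r=\lfloor k/2\rfloor\ge k/3$ and a local partition with $\operatorname{cut}\le\beta m/r$ on $\mathcal G$. Define

$$
\Psi_{G'}(S_k(u,v))=\sum_{y,y'}\mu_{uv}(y,y')\,A(G')_{yy'} .
$$

By (ii), this is well defined, independently of the graph $G$ in which the view occurs. Jensen's inequality and (ii) give

$$
\|A(G)_{uv}-\Psi_{G'}(S_k(u,v))\|^p\le6e^6\,\mathbb E\|A(G)_{uv}-A(G')_{\sigma u,\sigma v}\|^p .
$$

By equivariance, $(A(G')_{\sigma u,\sigma v})_{u,v}$ is the encoding of $\sigma^{-1}G'$. This graph has the same nodes and attributes as $G$. Summing over pairs and using (2) and (i), we obtain

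$$
\sum_{u,v}\|A(G)_{uv}-\Psi_{G'}(S_k(u,v))\|^p\le6e^6L\Big(d(G,G')+\frac{240\beta m}{k}\Big).\tag{4}
$$

Taking $G'=G$ proves Theorem 1. ∎

### B.4 Proof of Theorem 2

It remains to bound the first term in (4).

**Lemma 3.** *Let $0<\eta\le1/3$, $\Lambda=\log(1/\eta)$ and $J=\lceil\Lambda/\log(4/3)\rceil$. Suppose that a local partition of radius $r$ has $\operatorname{cut}(G)\le\eta m$, and that $\mathbf H_{(J+1)r}(G)=\mathbf H_{(J+1)r}(G')$. Then $d(G,G')\le C\Lambda^4\eta m$.*

*Proof.* Give each node the weight $\nu(x)=\deg(x)+\chi(x)/\eta$. This is determined by $S_r(x)$, so it is also defined for slots of level at least $1$. Each graph has total weight $Z\le4m$.

We match the nodes of $G$ and $G'$ in $J$ phases, which use the levels $j=J,J-1,\dots,1$ in turn. Initially all nodes are *free*. During a phase, each move of the current level carries an independent Poisson clock with its rate. When the clock of $(\alpha,\alpha')$ rings, we match $\alpha(z)$ with $\alpha'(z)$ for every slot $z$ at which both are free.

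Level-$j$ moves preserve $S_{jr}$. By induction, when the level-$j$ phase starts, the free nodes of the two graphs have the same multiset of $(j+1)r$-hop subgraphs. At all times they have the same total weight, which we call $F$.

Let $F_0$ be the value of $F$ at the start of a phase. The phase ends at the first time $\zeta$ at which $F\le3F_0/4$. If $F_0=0$, it ends at once. In the next three steps, time is measured from the start of the phase.

*Step 1: duration.* Let $a(z)$ and $a'(z)$ be the sums of $\pi_x(z)$ over the free nodes of $G$ and of $G'$. Both start at a common value $a_0(z)$ and are nonincreasing. Before time $\zeta$,

$$
\sum_z\nu(z)\min\{a(z),a'(z)\}\ge\sum_z\nu(z)\big(a(z)+a'(z)-a_0(z)\big)=2F-F_0\ge F_0/2 .
$$

Since $\sum_z\nu(z)q(z)=Z$, the Cauchy–Schwarz inequality shows that $F$ decreases at expected rate

$$
\sum_z\nu(z)\frac{a(z)a'(z)}{q(z)}\ge\frac{F_0^2}{4Z}.
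$$

The total decrease is at most $F_0$. Hence, conditionally on the earlier phases,

$$
\mathbb E\,\zeta\le4Z/F_0.\tag{5}
$$

*Step 2: boundary.* Call an edge of either graph *open* if it has exactly one free end. Whenever a node is matched, count its edges that leave the source or target of the move. Let $\Gamma$ be the total count over all phases. We claim that there are never more than $\Gamma$ open edges.

Consider a move with template $T$. Let $U$ and $U'$ be the sets of slots that are free on its two sides. The move replaces them by $U\setminus U'$ and $U'\setminus U$. Edge boundaries in $T$ satisfy

$$
|\partial(U\setminus U')|+|\partial(U'\setminus U)|\le|\partial U|+|\partial U'|,
$$

as can be checked one edge at a time. So the number of open edges inside the source and target does not increase. Every other edge that becomes open is counted in $\Gamma$, which proves the claim.

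By (3), the count grows at expected rate at most $\sum_{x\text{ free}}\chi(x)\le2\eta F_0$. With (5), this gives

$$
\mathbb E\,\Gamma\le8J\eta Z.\tag{6}
$$

*Step 3: lost edges.* An open edge is *lost* when its free end is matched. Let $\rho_t(x)$ be the total rate of the moves that would match $x$ at time $t$, and let it be zero if $x$ is not free. It is at most $1$ and is nonincreasing in $t$.

For the next estimate, let the phase continue past $\zeta$. The process

$$
\mathbf 1[x\text{ is free at time }t]\,\exp\Big(\int_0^t\rho_s(x)\,ds\Big)
$$

is a martingale with mean at most $1$. If $\rho_t(x)>2\Lambda/t$, its value exceeds $e^{2\Lambda}$. Therefore

$$
\Pr[\rho_t(x)>2\Lambda/t]\le\eta^2 .
$$

This is the familiar sparsification property of random greedy algorithms (see Ahn et al., 2015).

At a time $t<\zeta$, edges are lost at rate at most

$$
\Gamma\min\{1,2\Lambda/t\}+\sum_x\deg(x)\,\mathbf 1[\rho_t(x)>2\Lambda/t].
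$$

Taking expectations and integrating over $t\le1/\eta$ gives at most $2\Lambda(1+\Lambda)\mathbb E\Gamma+2\eta Z$.

At most $2F_0$ edges are lost in the whole phase. By (5), the phase lasts beyond time $1/\eta$ with conditional probability at most $4\eta Z/F_0$. Later losses therefore add at most $8\eta Z$ in expectation. By (6), the expected number of edges lost in all $J$ phases is $O(\Lambda^4\eta Z)$.

*Conclusion.* At the end, $F\le(3/4)^JZ\le\eta Z$, so at most $2\eta Z$ edges have a free end. Match the remaining nodes in any way that preserves attributes. Every edge that has no free end and was not lost had both ends matched by a single move, so it corresponds to an edge of the other graph. The resulting bijection thus has expected cost $O(\Lambda^4\eta m)$. ∎

To prove Theorem 2, choose one graph $G_{\mathbf H}\in\mathcal G$ for each multiset $\mathbf H$ that occurs in the class, and set $\Psi(\cdot,\mathbf H)=\Psi_{G_{\mathbf H}}$.

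Apply Lemma 3 with $\eta=c\,\varepsilon/\log^4(2/\varepsilon)$ and $r=\lceil\beta/\eta\rceil$. It requires a radius of

$$
(J+1)r=O\big(\beta\varepsilon^{-1}\log^5(2/\varepsilon)\big).
$$

For small enough $c$, it gives $6e^6d(G,G_{\mathbf H})\le\varepsilon m/2$ whenever $\mathbf H_k(G)=\mathbf H$. If the constant in the theorem is large enough, the second term of (4) contributes at most $\varepsilon Lm/2$ as well. ∎

## C Proof of Theorem 3

### C.1 From Node Scores to Attention

Let $f$ be an equivariant map from $n$-node graphs to $[0,1]^V$ that changes by at most $3$ in $\ell_1$ under one edge edit. Write $\bar f$ for its mean over the nodes. Then

$$
A_{uv}=\frac1n\Big(1+\frac{f_v-\bar f}{6}\Big)
$$

is a $1$-stable attention rule.

Suppose that $G$ contains at least $n/3$ disjoint pairs $(v,v')$ with $|f_v-f_{v'}|=\theta$. Suppose also that, for each such pair, an approximating matrix has equal entries at $(u,v)$ and $(u,v')$ for at least $n/2$ nodes $u$. By the triangle inequality, its error is at least

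$$
\frac n3\cdot\frac n2\cdot\frac{\theta}{6n}=\frac{\theta n}{36}.\tag{7}
$$

### C.2 Cycles

For $\ell\ge3$, let $f_v=1/\ell$ if the component of $v$ is a cycle of length $\ell$, and let $f_v=0$ otherwise. One edit creates or destroys at most two such components, so $f$ changes by at most $2$. Let $G$ have half of its nodes on cycles of length $\ell$ and half on cycles of length $2\ell$, with $n$ large.

For (b), take $\ell=2k+2$. All $k$-hop subgraphs are then the same rooted path, so all pairs in different components have the same view. For (c), take $\ell=3$. All nodes have the same unfolding trees, because $G$ is $2$-regular. In both cases (7) applies with $\theta=1/\ell$. ∎

### C.3 Expanders

Lubotzky et al. (1988) construct, for infinitely many $N$, a $6$-regular graph $Y$ on $N$ nodes with girth at least $\frac23\log_5N$ and with all eigenvalues other than the top one at most $2\sqrt5$ in absolute value. Take $N$ large. The bipartite double cover of $Y$ has second eigenvalue at most $2\sqrt5$, so its edge expansion is at least $(6-2\sqrt5)/2>3/4$.

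Replace every edge by a path of $\ell$ edges. This turns the double cover into a graph $G_1$ and turns $Y$ into a graph $G_2$. Let $G$ be their disjoint union. Then $n=3N(3\ell-2)$, and the two node sets have sizes $|V_1|=2n/3$ and $|V_2|=n/3$.

*Expansion.* Every $Q\subseteq V_1$ satisfies

$$
|\partial Q|\ge\frac{\min\{|Q|,|V_1\setminus Q|\}}{9\ell}.\tag{8}
$$

To see this, pass to the complement if necessary so that $Q$ contains $b\le N$ of the original nodes. Then $|\partial Q|\ge3b/4$. A subdivided edge that meets $Q$ but has neither end in $Q$ contains a boundary edge. Hence $|Q|\le6\ell b+\ell|\partial Q|\le9\ell|\partial Q|$.

*A stable indicator of $V_1$.* Put $\theta=1/(400\ell)$ and $R=\theta n\ge1$. For a graph $K$ on $n$ nodes, consider the total-variation energy (Rudin et al., 1992)

$$
\mathcal E_K(h)=\sum_{xy\in E(K)}|h_x-h_y|+\frac12\sum_xh_x^2 .
$$

Minimize it over the compact set of $h\in[0,\theta]^V$ that equal $\theta$ on more than $n/2$ nodes.

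Suppose that $|E(K)\triangle E(G)|\le2R$, and let $h$ be a minimizer. Put $Q=\{x\in V_1:h_x<\theta\}$, so that $|V_1\setminus Q|>n/6$. If $|Q|\ge n/12$, raise $h$ uniformly on $Q$. By (8), the derivative of the energy is at most

$$
-\frac{n}{108\ell}+2R+\theta n<0,
$$

a contradiction. Hence $|Q|<n/12$.

Now let $h,h'$ be minimizers for two such graphs $K,K'$. They both equal $\theta$ on more than $2n/3-n/6=n/2$ common nodes. With $s=\operatorname{sign}(h-h')$, the vectors $h-ts$ and $h'+ts$ are therefore feasible for small $t>0$. We compare the sum of their energies with $\mathcal E_K(h)+\mathcal E_{K'}(h')$.

- On a common edge, the two differences move toward each other, so the sum of their absolute values does not increase.
- Each edge in only one of the graphs adds at most $2t$.
- The quadratic terms change by $-t\|h-h'\|_1+O(t^2)$.

Minimality gives

$$
\|h-h'\|_1\le2\,|E(K)\triangle E(K')|.\tag{9}
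$$

In particular, the minimizer $h_K$ is unique, and hence equivariant, whenever $d(K,G)\le2R$.

For $K=G$, raising $h$ on a nonempty $Q$ has derivative at most $-|Q|/(9\ell)+\theta|Q|<0$. So $h_G=\theta$ on $V_1$, and minimality then forces $h_G=0$ on $V_2$.

Define

$$
f(K)=\big(1-d(K,G)/R\big)\,h_K\quad\text{if }d(K,G)<R,\qquad f(K)=0\quad\text{otherwise}.
$$

Let $K$ and $K'$ differ in one edge, with $d(K,G)<R$. After a common relabeling, both are within $2R$ edits of $G$. By (9), $\|f(K)-f(K')\|_1\le2+\theta n/R=3$. So Section C.1 applies to $f$, and $f(G)=\theta\mathbf 1_{V_1}$.

*The error.* Put $k=\lfloor(\ell/10)\log_5N\rfloor$. Both components have girth greater than $2k+1$, so the covering map $G_1\to G_2$ preserves $k$-hop subgraphs. Pair each $v\in V_2$ with one of its preimages $v'$.

Every $k$-ball has $O(\ell\,6^{k/\ell})=O(\ell N^{0.12})$ nodes, which is at most $n/4$ for large $N$. Thus $S_k(u,v)=S_k(u,v')$ for at least $n/2$ nodes $u$. By (7), every function of the views has error at least $\theta n/36$. Since $m\le3n$ and $n/k\le N$, this is at least $c\,m\log(n/k)/k$. ∎
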